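# On Gaussian Probability Paths that Reach the Optimal Transport Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow Matching and diffusion models are supervised by Gaussian probability paths, whose Kinetic Energy (KE) is never below the Optimal Transport (OT) cost. Shaul et al. (2023) minimized the KE over paths with scalar coefficients and suggested that a richer dependence on the data point could lower it further. We ask how rich that dependence must be to bring the KE down to the OT cost. We measure richness by the number $N$ of features on which the conditional mean depends linearly, and prove the following. (i) For data that spans $\mathbb R^d$ and has no Gaussian one dimensional marginal, the infimal KE equals the OT cost if and only if $N\ge 2d$. (ii) With arbitrary matrix coefficients and no extra features, equality holds if and only if the data is Gaussian. (iii) With scalar coefficients, equality holds if and only if the data is Gaussian with at most two distinct covariance eigenvalues. (iv) For i.i.d. non-Gaussian coordinates and $N\le(2-\epsilon)d$, the gap per dimension is bounded below uniformly in $d$. When the OT map is Lipschitz, its exact order is $2-N/d$. Apart from this last rate, the results need no regularity beyond a finite second moment.

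## 1 Introduction

A Flow Matching model (Lipman et al., 2023) regresses the velocity of a prescribed path $p_t$ from noise $p$ to data $q$. The usual paths are mixtures over $x_1\sim q$ of the conditionals $\mathcal N(a_tx_1,m_t^2I)$. Shaul et al. (2023) found the Kinetic Optimal (KO) member of this family. They remark that it is usually not the OT path, and they close by proposing conditionals that depend on $x_1$ in a more complex way.

How much more complex? A first candidate replaces $a_t,m_t$ by matrices, which is enough for Gaussian data. A second lets the conditional mean combine $N$ nonlinear features of $x_1$. In both cases the relevant quantity is an infimum over a noncompact class. While the marginal is Gaussian, the coefficients can move arbitrarily fast at no cost. It is therefore not enough to check that a single smooth path has curved trajectories.

We show that the answer for typical data is $N=2d$, and that matrices alone suffice only for Gaussian data. The argument counts dimensions. Along a Gaussian path, the coordinates of the position, the velocity and the score span at most $d+N$ functions, and this bound survives limits. Along the OT path, we show that every nonlinear direction of the OT map contributes two new functions. The count is stable enough to give dimension-free gaps.

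## 2 Preliminaries

Throughout, $p=\mathcal N(0,I_d)$ and $Z\sim p$. The data distribution $q$ is normalized: $\mathbb E_q x_1=0$ and $\mathbb E_q|x_1|^2=d$. We write $\mathcal E_{\rm OT}=W_2^2(p,q)/d$ and use two standard theorems.

*Brenier's theorem* (Brenier, 1991; McCann, 1995). There is a $p$-a.e. unique map $T=\nabla\phi$, with $\phi:\mathbb R^d\to\mathbb R$ convex, such that $T(Z)\sim q$. The law of $(Z,T(Z))$ is the unique optimal coupling. The OT path and its velocity are
$$x_t^*=(1-t)Z+tT(Z),\qquad v^*=T(Z)-Z .$$

*The superposition principle* (Ambrosio et al., 2008, Theorem 8.2.1). Suppose a weakly continuous path $p_t$ solves $\partial_tp_t+\operatorname{div}(p_tu_t)=0$ with $\int_0^1\mathbb E_{p_t}|u_t|^2dt<\infty$. Then there is a random absolutely continuous curve $\omega$ with $\omega_t\sim p_t$ and $\dot\omega_t=u_t(\omega_t)$ for a.e. $t$.

## 3 Gaussian paths and optimal transport

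**Paths with $N$ features.** Let $Y\in\mathbb R^N$ be a square integrable random vector, and let $G$ be an independent standard Gaussian vector of any dimension. A *Gaussian path with $N$ features* is a process
$$x_t=B_tY+M_tG .\tag{1}$$
The matrices $B_t,M_t$ are continuous on $[0,1]$ and locally Lipschitz on $(0,1)$, and $\Sigma_t=M_tM_t^\top\succ0$ for $t<1$. The boundary conditions are $B_0=0$, $\Sigma_0=I$, $M_1=0$ and $B_1Y\sim q$.

The conditionals are thus $\mathcal N(B_tY,\Sigma_t)$. The main example is $Y=(x_1,f(x_1))$ with $f$ arbitrary, but $Y$ may also carry extra randomness. As in Flow Matching, the vector field and the KE are
$$u_t(x)=\mathbb E[\dot x_t\mid x_t=x],\qquad \mathcal E=\frac1d\int_0^1\mathbb E|u_t(x_t)|^2dt .$$

Let $\mathcal E_N$ be the infimum of $\mathcal E$ over all features and coefficients. Let $\mathcal E_{\rm mat}$ be the infimum over *matrix paths*, those with $Y=x_1$. Let $\mathcal E_{\rm sc}$ be the infimum over the scalar paths $a_tx_1+m_tG$ of Shaul et al. Then
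$$\mathcal E_{\rm OT}\le\mathcal E_d\le\mathcal E_{\rm mat}\le\mathcal E_{\rm sc}.$$

**The nonlinear rank.** Let $H$ be the linear span of the support of $q$, and set
$$\ell=\dim H,\qquad V=\{\theta\in\mathbb R^d:\ \theta\cdot T\text{ is a linear function}\},\qquad k=d-\dim V .$$
We call $k$ the *nonlinear rank* of $q$. It is zero exactly when $q$ is Gaussian, possibly degenerate.

Since $H^\perp\subset V$, we have $k\le\ell$. If $k<\ell$, then some nonzero $\theta$ lies in $V\cap H$, and $\theta\cdot x_1$ is a nondegenerate Gaussian. So $k=\ell$ whenever $q$ has no such marginal. This covers all finite datasets and all bounded data.

### 3.1 When the OT cost is reached

**Theorem 3.1.** *If $N<2k$ then $\mathcal E_N>\mathcal E_{\rm OT}$. If $N\ge\ell+k$ then $\mathcal E_N=\mathcal E_{\rm OT}$. In particular, if no one dimensional marginal of $q$ is a nondegenerate Gaussian, then*
$$\mathcal E_N=\mathcal E_{\rm OT}\iff N\ge2\ell .$$

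The features that achieve equality are the data point and its OT partner. They are functions of $x_1$ when $q$ has a density on $H$. For data with $k=\ell$, the theorem says that no other choice saves even one feature.

For matrix paths we can treat all data, including data with Gaussian marginals.

**Theorem 3.2.** *$\mathcal E_{\rm mat}=\mathcal E_{\rm OT}$ if and only if $q$ is Gaussian.*

This determines exactly when the KO energy of Shaul et al. is the OT cost.

**Corollary 3.3.** *$\mathcal E_{\rm sc}=\mathcal E_{\rm OT}$ if and only if $q$ is Gaussian and its covariance has at most two distinct eigenvalues.*

An arbitrarily small perturbation can almost close the gap in Theorem 3.2, because features can be stored in directions of tiny variance. This is possible precisely when the data leaves half of the dimensions free.

**Corollary 3.4.** *Suppose $k=\ell$. There exist normalized $q_n\to q$ in $W_2$ with $\mathcal E_{\rm mat}(q_n)-\mathcal E_{\rm OT}(q_n)\to0$ if and only if $\ell\le d/2$.*

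### 3.2 The rank of a path

For square integrable random vectors $x,v\in\mathbb R^d$, consider the $3d$ linear functionals on $C_c^\infty(\mathbb R^d)$ given by
$$F\mapsto\mathbb E[F(x)x_i],\qquad F\mapsto\mathbb E[F(x)v_i],\qquad F\mapsto\mathbb E[\partial_iF(x)] .$$
Let $\operatorname{rk}(x,v)$ be the dimension of their span. It is lower semicontinuous under $W_2$ convergence of the law of $(x,v)$, since a nonzero minor stays nonzero.

**Lemma 3.5.** *A path with $N$ features has $\operatorname{rk}(x_t,u_t(x_t))\le d+N$ for a.e. $t$.*

*Proof.* Put $\hat Y(x)=\mathbb E[Y\mid x_t=x]$. Gaussian conditioning gives
$$\nabla\log p_t=-\Sigma_t^{-1}(x-B_t\hat Y),\qquad u_t=\dot B_t\hat Y-\dot M_tM_t^\top\nabla\log p_t .\tag{2}$$
So the coordinates of $x$, $u_t$ and $\nabla\log p_t$ lie in the span of the coordinates of $x$ and $\hat Y$. Finally, $\mathbb E[\partial_iF]=-\mathbb E[F\,\partial_i\log p_t]$. ∎

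**Lemma 3.6.** *For all sufficiently small $t>0$, $\operatorname{rk}(x_t^*,v^*)\ge d+2k$.*

**Proof idea.** The position and velocity of the OT path span $d+k$ functions. We must show that the score adds $k$ more. If it does not, letting $t\to0$ gives a linear equation for a second derivative $\partial_\beta^2\phi$ with $\beta\perp V$. Convexity and the Lipschitz inverse of the OT flow make this derivative a tempered measure. The equation, however, forces its Fourier transform either to vanish or to grow like $e^{|\xi|^2/2}$ off the hyperplane $\beta^\perp$. It must vanish there, and this yields the contradiction $\beta\in V$.

Paths of nearly optimal energy converge to the OT path, so the two lemmas give $N\ge2k$. Theorem 3.2 has one further case, in which the count is inconclusive and we use the positivity of $\Sigma_t$. Appendix A contains the complete proofs.

## 4 The gap in high dimensions

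A positive gap in each dimension could still tend to zero as $d$ grows. For data with i.i.d. coordinates, such as the uniform law on $\{\pm1\}^d$, it does not.

**Theorem 4.1.** *Let $\nu$ be a non-Gaussian law on $\mathbb R$ with mean $0$ and variance $1$, and let $g_\nu=\mathcal E_{\rm sc}(\nu)-\mathcal E_{\rm OT}(\nu)$. There is a function $c_\nu:(0,1]\to(0,\infty)$ such that, for $q=\nu^{\otimes d}$ and all $d\le N<2d$,*
$$c_\nu\Big(2-\frac Nd\Big)\ \le\ \mathcal E_N-\mathcal E_{\rm OT}\ \le\ g_\nu\cdot\Big(2-\frac Nd\Big).$$
*The function $c_\nu$ can be taken nondecreasing. If the Brenier map of $\nu$ is Lipschitz, it can be taken linear.*

The scalar KO path for $\nu^{\otimes d}$ has gap $g_\nu$ in every dimension. Full $d\times d$ coefficients therefore leave at least a fixed fraction of that gap, however large $d$ is. In the Lipschitz case, which includes uniform data on a cube, the remaining gap is comparable to the fraction of missing features.

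**Proof idea.** We evaluate the $3d$ functionals on three test functions per coordinate. For the OT path the resulting $3d\times3d$ matrix is well conditioned, uniformly in $d$. For a Gaussian path its kernel has dimension at least $2d-N$. Each kernel direction costs a fixed amount of squared distance from the OT path. See Appendix A.5.

## 5 Related work

Shaul et al. (2023) characterize the KO scalar path and compare it with the Conditional OT schedule. They do not bound its distance from OT. Khrulkov et al. (2023) showed that the diffusion flow map is optimal for Gaussian data. Tanana (2021) and Lavenant and Santambrogio (2022) gave examples where heat flow maps are not optimal. Arguments about the map cannot give our results, because the scalar flow map is optimal for all one dimensional and product data. Biroli and Mézard (2026) contrast diffusion and OT paths on Gaussian mixtures.

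Liu et al. (2026) learn matrix schedules, and Bartosh et al. (2024) learn nonlinear conditional means. Claustre et al. (2026) describe direction-dependent schedules that follow the OT path between commuting Gaussians, which is the easy direction of Theorem 3.2. Albergo and Vanden-Eijnden (2023) recover OT by optimizing over unrestricted interpolants. The upper bound in Theorem 3.1 is a variant of conditioning on the OT coupling (Pooladian et al., 2023; Tong et al., 2024). Our contribution is the lower bounds.

The closest obstructions we know of concern exact straightness. Tsimpos and Marzouk (2025) treat interpolants that are affine in time, and Tsimpos et al. (2026) treat independent endpoints with well separated modes. Our statements concern the infimum of the energy and include unimodal data. The Lipschitz stability estimate in Appendix A.5 is due to Ambrosio (see Gigli, 2011).

## 6 Conclusions

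For typical data, a Gaussian path reaches the OT cost only when its conditional mean uses twice as many features as the data has dimensions. Matrix coefficients alone reach it only for Gaussian data, and for i.i.d. data the shortfall persists in high dimensions.

We have not determined the exact number of features when $0<k<\ell$. We have also not treated data-dependent covariances, or the gradient projection of $u_t$, which can have smaller energy for non-scalar paths.

## References

- Albergo, M., Vanden-Eijnden, E. Building normalizing flows with stochastic interpolants. ICLR, 2023.
- Ambrosio, L., Gigli, N., Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- Bartosh, G., Vetrov, D., Naesseth, C. Neural diffusion models. ICML, 2024.
- Biroli, G., Mézard, M. Some remarks on the connection between generative diffusion and optimal transport. arXiv:2610.13614, 2026.
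- Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- Claustre, A., Negrel, H., Boyer, C., Nadjahi, K., Vanden-Eijnden, E. Gaussian flow-matching schedules: implications for sampling and training. arXiv:2609.25839, 2026.
- Gigli, N. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinburgh Math. Soc.*, 2011.
- Khrulkov, V., Ryzhakov, G., Chertkov, A., Oseledets, I. Understanding DDPM latent codes through optimal transport. ICLR, 2023.
- Lavenant, H., Santambrogio, F. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.
- Lipman, Y., Chen, R., Ben-Hamu, H., Nickel, M., Le, M. Flow matching for generative modeling. ICLR, 2023.
- Liu, P., Li, Z. M., Cheng, X. Variational trajectory optimization of anisotropic diffusion schedules. arXiv:2602.19512, 2026.
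- McCann, R. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 1995.
- Pooladian, A.-A., et al. Multisample flow matching. ICML, 2023.
- Shaul, N., Chen, R., Nickel, M., Le, M., Lipman, Y. On kinetic optimal probability paths for generative models. ICML, 2023.
- Tanana, A. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.*, 2021.
- Tong, A., et al. Improving and generalizing flow-based generative models with minibatch optimal transport. TMLR, 2024.
- Tsimpos, P., Marzouk, Y. An Eulerian perspective on straight-line sampling. Preprint, 2025.
- Tsimpos, P., Sharp, D., Marzouk, Y. One-shot generative flows: existence and obstructions. Preprint, 2026.

## A Proofs

### A.1 The rank of the OT path

*Proof of Lemma 3.6.* Rescaling does not change the rank, so we work with $X_\tau=Z+\tau T(Z)$, where $\tau=t/(1-t)$. The resolvent $S_\tau=(I+\tau\partial\phi)^{-1}$ is $1$-Lipschitz, and $Z=S_\tau(X_\tau)$.

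Let $\mathcal S\subset L^2(p)$ be the span of the coordinates of $z$ and $T(z)$. It has dimension $d+k$. Let $\mathcal B_\tau$ be the space of $\beta\in\mathbb R^d$ for which some $g\in\mathcal S$ satisfies
$$\mathbb E[\partial_\beta F(X_\tau)]=\mathbb E[F(X_\tau)g(Z)]\qquad\text{for all }F\in C_c^\infty .\tag{3}$$
Since $Z$ is a function of $X_\tau$, the right side determines $g$. The rank is therefore $(d+k)+d-\dim\mathcal B_\tau$.

If the lemma fails, then $\dim\mathcal B_\tau>\dim V$ along a sequence $\tau\to0$. Choose unit vectors $\beta_\tau\in\mathcal B_\tau\cap V^\perp$, with corresponding functions $g_\tau$. Pass to a subsequence so that $\beta_\tau\to\beta\in V^\perp$. We show that $f=\beta\cdot T$ is linear, which is a contradiction.

For $g\in L^2(p)$ put
$$Pg(y)=\mathbb E\,g(Z+y)=\mathbb E[g(Z)e_y(Z)],\qquad e_y(z)=e^{y\cdot z-|y|^2/2}.$$
The operator $P$ is injective, fixes affine functions, and produces smooth functions. Let $\mathcal S_1$ be the subspace of those $g\in\mathcal S$ with $Pg(y)=O(1+|y|)$. It contains the linear functions.

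*Step 1: $g_\tau\in\mathcal S_1$.* For $\Psi\in C_c^\infty$, the function $\Psi\circ S_\tau$ is Lipschitz with compact support. Its mollifications $F_\delta$ converge uniformly and have uniformly bounded gradients. They satisfy $\limsup_{\delta\to0}|\nabla F_\delta(x)|\le|\nabla\Psi(S_\tau x)|$ at every $x$. So (3) gives
$$|\mathbb E[\Psi(Z)g_\tau(Z)]|\le\mathbb E|\nabla\Psi(Z)|.$$
Applying this to smooth truncations of $e_y$ yields $|Pg_\tau(y)|\le|y|$.

*Step 2: the limit equation.* Let $h_\tau=(g_\tau-\beta_\tau\cdot z)/\tau\in\mathcal S_1$. By (3),
$$\mathbb E[F(X_\tau)h_\tau(Z)]=\tau^{-1}\,\mathbb E\big[\partial_{\beta_\tau}F(X_\tau)-(\beta_\tau\cdot Z)F(X_\tau)\big].$$
The expectation on the right vanishes when $X_\tau$ is replaced by $Z$. We apply dominated convergence to the resulting difference quotient, with majorant $C(1+|Z|)|T(Z)|$. The right side tends to
$$\sum_i\int\partial_i\phi\;\partial_\beta(p\,\partial_iF)=\sum_i\int\partial_\beta\phi\;\partial_i(p\,\partial_iF)=-\mathbb E[f\,\mathsf LF],\qquad \mathsf L=z\cdot\nabla-\nabla\cdot\nabla .$$

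The $h_\tau$ are bounded in the finite dimensional space $\mathcal S_1$. Otherwise a limit point of $h_\tau/\|h_\tau\|$ would be a nonzero function orthogonal to every $F$. So along a subsequence $h_\tau\to h\in\mathcal S_1$, and
$$\mathbb E[hF]=-\mathbb E[f\,\mathsf LF]\qquad\text{for all }F\in C_c^\infty .\tag{4}$$

By truncation, (4) extends to $F=e_y$. Since $\mathsf Le_y=y\cdot\nabla_ye_y$, we get $y\cdot\nabla Pf=-Ph$. Integrating along rays from the unit sphere gives
$$|Pf(y)|\le C(1+|y|).\tag{5}$$

*Step 3: a tempered measure.* By convexity, $\mu=\partial_\beta f=\partial_\beta^2\phi$ is a nonnegative measure, and $\mu*p=\partial_\beta Pf$. By (5),
$$\int_0^1(\mu*p)(y+s\beta)\,ds=Pf(y+\beta)-Pf(y)=O(1+|y|).$$
So the unit ball around $y$ has $\mu$-mass $O(1+|y|)$, and $\mu$ is tempered.

Write $-h=\partial_\alpha\phi+\text{linear}$, with $\alpha\in\mathbb R^d$. Equation (4) says that $\mathsf Lf=\partial_\alpha\phi+\text{linear}$ as distributions. Apply $\partial_\beta^2$ and use $\partial_\beta\mathsf L=(\mathsf L+1)\partial_\beta$ to obtain
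$$\partial_\beta(\mathsf L+1)\mu=\partial_\alpha\mu .$$

*Step 4: Fourier transform.* On the open cone $\Omega=\{\beta\cdot\xi\ne0\}$, the last equation becomes
$$\xi\cdot\nabla\hat\mu=\big(|\xi|^2+\kappa(\xi)\big)\hat\mu,\qquad\kappa(\xi)=1-d-\frac{\alpha\cdot\xi}{\beta\cdot\xi}.$$
The function $\kappa$ is smooth on $\Omega$ and constant on rays. Hence $W=e^{-|\xi|^2/2}|\xi|^{-\kappa}\hat\mu$ satisfies $\xi\cdot\nabla W=0$, and is homogeneous of degree zero. For $\chi\in C_c^\infty(\Omega)$ and $r>0$,
$$\langle W,\chi\rangle=r^{-d}\big\langle\hat\mu,\ e^{-|\xi|^2/2}|\xi|^{-\kappa}\chi(\xi/r)\big\rangle .$$
As $r\to\infty$, the test function on the right tends to zero in Schwartz space. Thus $W=0$, and $\hat\mu$ is supported in $\beta^\perp$.

A tempered distribution has finite order, so some power of $\beta\cdot\xi$ annihilates $\hat\mu$. Hence $Pf$ is a polynomial on each line parallel to $\beta$. By (5) it is affine on each such line:
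$$Pf(y+s\beta)=Pf(y)+c(y)s,\qquad|c(y)|\le C .$$

*Step 5: convexity.* The Gaussian Poincaré inequality gives $\phi\in L^2(p)$. The function $\Phi=P\phi$ is convex and satisfies $\partial_\beta\Phi=Pf$. Therefore
$$\Phi(y+s\beta)=\Phi(y)+s\,Pf(y)+\tfrac12s^2c(y)$$
is convex in $y$ for every $s$. Dividing by $s^2$ and letting $s\to\infty$ shows that $c$ is convex. Being bounded, it is constant.

Then $\Phi+sPf$ is convex for all $s\in\mathbb R$, so $Pf$ is affine. Hence $f$ is affine, and it is linear because it has mean zero. ∎

### A.2 Nearly optimal paths

Take a path of finite energy starting at $p$, and let $\omega$ be given by the superposition principle. Set $Z=\omega_0$ and build $x_t^*,v^*$ from this $Z$. Define
$$D=\mathbb E\int_0^1|\dot\omega_t-(\omega_1-Z)|^2dt,\qquad\Delta=\mathbb E\int_0^1|\dot\omega_t-v^*|^2dt .$$
Since $\omega_1-Z$ is the time average of $\dot\omega$,
$$d\,\mathcal E=\mathbb E|\omega_1-Z|^2+D,\qquad\Delta=\mathbb E|\omega_1-T(Z)|^2+D,\qquad\mathbb E|\omega_t-x_t^*|^2\le\Delta .\tag{6}$$

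We also need the standard stability of optimal couplings. If $X_n\sim q_n$ and $q_n\to q$ in $W_2$, then
$$\mathbb E|X_n-Z|^2\to W_2^2(p,q)\quad\Longrightarrow\quad\mathbb E|X_n-T(Z)|^2\to0 .\tag{7}$$
Indeed, the joint laws are precompact in $W_2$ and every limit point is optimal. So they converge to the law of $(Z,T(Z))$. Now approximate $T$ in $L^2(p)$ by bounded continuous maps.

**Proposition A.1.** *Consider a sequence of processes (1) with $N$ features, dropping the requirement $M_1=0$. Suppose they start at $p$, end at laws $q_n\to q$ in $W_2$, and have energies tending to $\mathcal E_{\rm OT}(q)$. Then $N\ge2k$, and for each $t$ their marginals converge in $W_2$ to the law of $x_t^*$.*

*Proof.* We have $\mathbb E|\omega_1-Z|^2\ge W_2^2(p,q_n)\to W_2^2(p,q)$. So (6) and (7) give $D\to0$ and $\Delta\to0$, and the marginals converge.

Along a subsequence, for a.e. $t$, the law of $(\omega_t,u_t(\omega_t))$ converges in $W_2$ to that of $(x_t^*,v^*)$. Lemma 3.5 does not use the boundary conditions. With lower semicontinuity it gives $\operatorname{rk}(x_t^*,v^*)\le d+N$ for a.e. $t$. Now apply Lemma 3.6. ∎

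### A.3 The number of features

*Proof of Theorem 3.1.* The lower bound is Proposition A.1.

For the upper bound, note that $T$ takes values in $H$. So $\phi$ is constant along $H^\perp$, and $T$ depends only on the projection $Z_H$. The coordinates of $Z_H$ and $T(Z)$ span a space of dimension $\ell+k$. Take a basis of this space as $Y$, and treat $Z_{H^\perp}$ as noise.

Let $G_1,G_2\sim p$ be independent of each other and of $Z$. Fix $0<\epsilon<\frac12$ and put $c=\sqrt{1-\epsilon^2}$. Run the following three stages at constant speed, in times $\epsilon$, $1-2\epsilon$ and $\epsilon$.

1. Follow $c(\cos\theta\,G_1+\sin\theta\,Z)+\epsilon G_2$ for $\theta\in[0,\frac\pi2]$. Position and velocity are jointly Gaussian and uncorrelated, so $u_t=0$.
2. Follow $c\,x_s^*+\epsilon G_2$ for $s\in[0,1]$. By Jensen's inequality, the energy is at most $\mathcal E_{\rm OT}/(1-2\epsilon)$.
3. Move linearly from $c\,T(Z)+\epsilon G_2$ to $T(Z)$. The energy is at most $((1-c)^2+\epsilon^2)/\epsilon\le2\epsilon$.

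This path is admissible. Let $\epsilon\to0$. ∎

*Proof of Corollary 3.4.* Matrix paths have $d$ features, so Proposition A.1 shows that $d\ge2\ell$ is necessary.

Conversely, suppose $d\ge2\ell$. Choose a linear isometry $\iota:H\to H^\perp$, and let $q_\epsilon$ be the law of $X_\epsilon=c_\epsilon(T(Z)+\epsilon\,\iota Z_H)$, where $c_\epsilon\to1$ normalizes it. The features above are linear functions of $X_\epsilon$. Ending the third stage at $X_\epsilon$ gives a matrix path for $q_\epsilon$ with energy at most $\mathcal E_{\rm OT}(q)+O(\epsilon)$. Finally, $\mathcal E_{\rm OT}(q_\epsilon)\to\mathcal E_{\rm OT}(q)$. ∎

### A.4 Matrix and scalar paths

*Proof of Theorem 3.2.* Suppose $q$ is Gaussian, with standard deviations $\sigma_i$ in an eigenbasis. Take
$$B_t=tI,\qquad M_t=\operatorname{diag}\sqrt{(1-t)^2+2t(1-t)\sigma_i}.$$
The coordinates are independent Gaussians with standard deviations $s_i=1-t+t\sigma_i$, and $(u_t)_i=(\dot s_i/s_i)x_i$. The energy is $\frac1d\sum_i(\sigma_i-1)^2=\mathcal E_{\rm OT}$.

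Conversely, suppose $\mathcal E_{\rm mat}=\mathcal E_{\rm OT}$ and $k\ge1$.

*Step 1: a normal form.* Write $z=(z',z'')\in V^\perp\times V$. By the definition of $V$, we have $\nabla_{z''}\phi=\Lambda'z'+\Lambda z''$ for constant matrices $\Lambda',\Lambda$. The distributional Hessian of $\phi$ is positive semidefinite. So $\Lambda\succeq0$, and $\Lambda'=\Lambda b$ for a matrix $b$ with $\operatorname{ran}b\subset\operatorname{ran}\Lambda$.

Put $U=z''+bz'$, $\psi(z')=\phi(z',-bz')$ and $R=\nabla\psi$. Then
$$\phi=\tfrac12U^\top\Lambda U+\psi(z'),\qquad T=\big(R(z')+b^\top\Lambda U,\ \Lambda U\big).$$
The function $\psi$ is convex, and $R(Z')$ is centered. No component $\theta\cdot R$ with $0\ne\theta\in V^\perp$ is affine.

*Step 2: $b$ is injective.* Realize the data as $T(\tilde Z)$, with $\tilde Z\sim p$ independent of $G$, and put $\tilde U=\tilde Z''+b\tilde Z'$. The part of $\tilde U$ orthogonal to $\operatorname{ran}b$ is Gaussian. It is independent of the pair formed by $R(\tilde Z')$ and the other part of $\tilde U$.

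Counting it as noise turns every matrix path into a process (1) with $k+\operatorname{rank}b$ features. Proposition A.1 gives $\operatorname{rank}b=k$.

*Step 3: two descriptions of one law.* Fix $\tau>0$. Set $\Lambda_\tau=\tau\Lambda(I+\tau\Lambda)^{-1}$, $b_\tau=\Lambda_\tau b$ and $K=I+b^\top\Lambda_\tau b$. The matrix $b_\tau$ is injective. Define
$$y=KZ'+\tau R(Z'),\qquad w=Z''+b_\tau Z' .$$
Substitution gives $Z+\tau T(Z)=\big(y+\tau b^\top\Lambda w,\ (I+\tau\Lambda)w\big)$, which is an invertible linear image of $(y,w)$.

We have $Z'=S(y)$ for the $1$-Lipschitz map $S=(K+\tau\partial\psi)^{-1}$. So $y$ has a density $\varrho_1$, and $(y,w)$ has density
$$\varrho(y,w)\propto\varrho_1(y)\exp\big(-\tfrac12|w-b_\tau S(y)|^2\big).\tag{8}$$

For the second description, take a minimizing sequence of matrix paths. By Proposition A.1 its marginals at $t=\tau/(1+\tau)$ converge in $W_2$. Hence $B_t|_H$ and $\Sigma_t$ are bounded, and converge along a subsequence. So $(y,w)$ has the law of $AT(\tilde Z)+\Gamma$, for a matrix $A$ and an independent centered Gaussian vector $\Gamma$. The $y$-part of this vector has the form
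$$Q_\tau R(\tilde Z')+Q_\tau'\tilde U+\Gamma_y .\tag{9}$$

*Step 4: $Q'_\tau=0$ and $\Gamma_y=0$.* The vector $AT(\tilde Z)+\Gamma$ is a function of $\tilde Z'$ plus an independent Gaussian vector whose $y$-part is $Q'_\tau\tilde Z''+\Gamma_y$. Suppose this part is nonzero. Then $(y,w)$ has the law of $\Xi+ge$, where $g\sim\mathcal N(0,1)$ is independent of $\Xi$, and $e=(\eta,\zeta)$ is a fixed vector with $\eta\ne0$.

On almost every line parallel to $e$, the density $\varrho$ is then a multiple of a mixture of unit Gaussians. By Cauchy–Schwarz, for each $s$,
$$\varrho(\cdot+se)\,\varrho(\cdot-se)\ge e^{-s^2}\varrho^2\quad\text{a.e.}$$
By (8), the logarithm of $\varrho(\cdot+se)\varrho(\cdot-se)/\varrho^2$ is affine in $w$, with gradient
$$b_\tau\big(S(y+s\eta)+S(y-s\eta)-2S(y)\big).$$
An affine function that is bounded below is constant, and $b_\tau$ is injective. So this second difference of $S$ vanishes for $\varrho_1$-a.e. $y$, and by continuity on all of $\operatorname{supp}\varrho_1$.

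That support is a union of lines parallel to $\eta$, and $S$ is affine on each of them. Since $S$ is Lipschitz, the slope $\theta=\partial_\eta S$ is the same on every line. It is nonzero, because the fibers $Kz'+\tau\partial\psi(z')$ of $S$ are bounded. It follows that, for each $s$ and a.e. $z'$,
$$R(z'+s\theta)=R(z')+s(\eta-K\theta)/\tau .$$
Therefore $\nabla(\theta\cdot R)=\partial_\theta R$ is constant, contradicting Step 1.

*Step 5: conclusion.* By (9), $KZ'+\tau R(Z')$ has the law of $Q_\tau R(Z')$ for every $\tau>0$. As $\tau\to0$, the former converges in $L^2$ to $Z'$. The covariance of $R(Z')$ is nonsingular, so $Q_\tau$ has a limit point $Q_0$ with $Q_0R(Z')\sim\mathcal N(0,I_k)$.

The square matrix $Q_0$ must be invertible, so $R(Z')$ is Gaussian. By uniqueness in Brenier's theorem, $R$ is linear. This contradicts Step 1. ∎

*Proof of Corollary 3.3.* If $\mathcal E_{\rm sc}=\mathcal E_{\rm OT}$, then $q$ is Gaussian by Theorem 3.2. Convergence of the marginals at $t=\frac12$ gives numbers $a,m$ with $a^2\sigma_i^2+m^2=\frac14(1+\sigma_i)^2$ for all $i$. This equation in $\sigma_i$ has degree at most two and a nonzero linear term, so it has at most two roots.

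Conversely, suppose each $\sigma_i$ equals $\sigma$ or $\sigma'$. Take
$$a_t^2=t^2+\frac{2t(1-t)}{\sigma+\sigma'},\qquad m_t^2=(1-t)^2+\frac{2t(1-t)\sigma\sigma'}{\sigma+\sigma'} .$$
Then $a_t^2\sigma_i^2+m_t^2=(1-t+t\sigma_i)^2$, and the energy is $\mathcal E_{\rm OT}$ as computed above. ∎

### A.5 The gap in high dimensions

*Proof of Theorem 4.1.* For the upper bound, treat the coordinates independently. Give two features to each of $N-d$ coordinates, as in Theorem 3.1, and use scalar paths for the other $2d-N$. The energies add.

For the lower bound, all constants depend only on $\nu$. The map $T$ applies the Brenier map $T_\nu$ to each coordinate.

*Step 1: test functions.* In dimension one, Lemma 3.6 gives rank $3$ at some time. So there are $F_1,F_2,F_3\in C_c^\infty(\mathbb R)$ for which the $3\times3$ matrix $J_t$ with rows
$$\big(\mathbb E[F_a(x_t^*)x_t^*],\ \mathbb E[F_a(x_t^*)v^*],\ \mathbb E F_a'(x_t^*)\big)$$
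is invertible at that time. By continuity, its least singular value is at least some $\sigma>0$ on an interval $\mathcal I\subset(0,1)$.

For fixed $t\in\mathcal I$, subtract the constant $\mathbb EF_a(x_t^*)$ from $F_a$. This leaves $J_t$ unchanged, because $x_t^*$ and $v^*$ are centered. In dimension $d$, put $\mathbf F(x)=(F_a(x_i))_{a,i}\in\mathbb R^{3d}$.

*Step 2: rank deficiency forces distance.* Take a path with $N$ features and finite energy, and use the coupling of Appendix A.2. Write
$$\mathsf y=(\omega_t,\dot\omega_t),\qquad\mathsf y^*=(x_t^*,v^*),\qquad e_t=\mathbb E|\mathsf y-\mathsf y^*|^2 .$$
Abbreviate $\mathbf F=\mathbf F(\omega_t)$ and $\mathbf F^*=\mathbf F(x_t^*)$, and likewise for their Jacobians. By (2), for a.e. $t$ the $3d\times3d$ matrix
$$\mathcal M=\big(\mathbb E[\mathbf F\mathsf y^\top],\ \mathbb E[\nabla\mathbf F]\big)$$
has rank at most $d+N$. By independence of the coordinates, its starred counterpart is $\mathcal M^*=J_t\otimes I_d$.

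Decompose $\mathcal M-\mathcal M^*=\mathcal R_1+\mathcal R_2$, where
$$\mathcal R_1=\Big(\mathbb E[(\mathbf F-\mathbf F^*)\mathsf y^{*\top}]+\mathbb E[\mathbf F^*(\mathsf y-\mathsf y^*)^\top],\ \ \mathbb E[\nabla\mathbf F-\nabla\mathbf F^*]\Big),$$
$$\mathcal R_2=\Big(\mathbb E[(\mathbf F-\mathbf F^*)(\mathsf y-\mathsf y^*)^\top],\ \ 0\Big).$$
The second moment matrices of $\mathsf y^*$ and $\mathbf F^*$ are block diagonal with identical blocks, so their operator norms are at most $C$. The functions $F_a$ and $F_a'$ are Lipschitz. For random vectors $a,b$,
$$\|\mathbb E\,ab^\top\|_F^2\le\mathbb E|a|^2\,\|\mathbb E\,bb^\top\|_{\rm op},\qquad\|\mathbb E\,ab^\top\|_*\le\mathbb E|a||b|,$$
where $\|\cdot\|_*$ is the nuclear norm. Together these give $\|\mathcal R_1\|_F^2\le Ce_t$ and $\|\mathcal R_2\|_*\le Ce_t$.

Let $\Pi$ be the orthogonal projection onto a subspace of $\ker\mathcal M$ of dimension $j=2d-N$. Then
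$$\sigma j\le\|\mathcal M^*\Pi\|_*\le\sqrt j\,\|\mathcal R_1\|_F+\|\mathcal R_2\|_*\le\sqrt{Cje_t}+Ce_t .$$
Hence $e_t\ge cj$ for a.e. $t\in\mathcal I$. Since $\int_0^1e_t\,dt\le2\Delta$ by (6),
$$\Delta\ge c_0(2d-N).\tag{10}$$

*Step 3: distance forces energy.* Each pair $(Z_i,\omega_{1,i})$ couples $\mathcal N(0,1)$ with $\nu$. Let $\delta_i\ge0$ be its excess cost over the optimum. By (6),
$$d(\mathcal E-\mathcal E_{\rm OT})=D+\sum_i\delta_i .$$
The quantity $\mathbb E(\omega_{1,i}-T_\nu(Z_i))^2$ is at most $4$, and by (7) it tends to zero with $\delta_i$. So for every $\eta>0$ there is $C_\eta\ge1$ such that
$$\mathbb E(\omega_{1,i}-T_\nu(Z_i))^2\le\eta+C_\eta\delta_i .\tag{11}$$
Summing over $i$ and using (6) and (10),
$$\mathcal E-\mathcal E_{\rm OT}\ge C_\eta^{-1}\big(c_0(2-N/d)-\eta\big).$$
Take $c_\nu(\epsilon)=\sup_{\eta>0}(c_0\epsilon-\eta)/C_\eta$, which is positive and nondecreasing.

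Finally, suppose $T_\nu=\phi_\nu'$ is $L$-Lipschitz. The conjugate $\phi_\nu^*$ is then $1/L$-strongly convex, so
$$\phi_\nu(z)+\phi_\nu^*(x)-zx\ge\frac{(x-T_\nu(z))^2}{2L}.$$
At $(z,x)=(Z_i,\omega_{1,i})$, the left side has expectation $\delta_i/2$. So (11) holds with $\eta=0$ and constant $\max(1,L)$, which gives the linear bound. ∎
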